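# Sparse Joins of Octagons with Ghost Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weakly closed difference bound matrices keep octagons sparse, but a single join can make them dense. We ask whether this is avoidable when an octagon over real variables may be described using existentially quantified *ghost* variables. The join of $k$ weakly closed matrices over $n$ variables, with $m$ relational entries in total, is described exactly by $m+J(n,k)$ octagonal constraints, where $J(n,k)$ is the worst-case cost of joining $k$ boxes. We prove that $J(n,k)$ is $\Theta(n)$ for $k=2$ and $\Theta(n\log n)$ for $k=3$. It is $n\,((\log n)/k)^{\Theta(k)}$ for $3\le k\le\frac12\log n$, and $n^{2-\Theta((\log n)/k)}$ from there up to $k=(\log n/\log\log n)^2$. Hence it is almost linear exactly when $k=o(\log n)$. Without weak closedness, the join of just two octagons with $n$ constraints each can require $n^{2-o(1)}$ constraints. These results concern the size of descriptions, not the running time of an analysis.

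## 1 Introduction

The Octagon abstract domain [17] describes the states of a program by constraints $\pm x\pm y\le c$. Its usual data structure, the strongly closed difference bound matrix, has quadratic size as soon as all variables are bounded. Jourdan [15] showed that an analyzer can keep its matrices only *weakly closed*, so that relations implied by interval bounds need not be stored. The split normal form of Gange et al. [12] has a similar purpose.

The join remains an obstacle. Two operands without any relational constraint can have a join with quadratically many, none of them redundant. Jourdan's join therefore fills in the matrix, and no matrix over the program variables could avoid this.

An analyzer, however, need not restrict itself to the program variables. All the constraints $x_i+y_j\le1$ are expressed by $x_i\le g$ and $g+y_j\le 1$, for one existentially quantified *ghost* variable $g$. Such a description is still a conjunction of octagonal constraints, unlike a mere list of the operands. Assuming a constraint adds one inequality, forgetting a variable turns it into a ghost, and bounds are still obtained by shortest paths.

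This leads to the question of this paper, which to our knowledge has not been studied: *with ghosts, how many sparse octagons can be joined, without any loss of precision, before the result has to be dense?*

The threshold is logarithmic. Beyond the relational entries of its operands, the join of $k$ weakly closed matrices over $n$ real variables has the following worst-case cost.

| Number of operands | Number of constraints |
|---|---|
| $k=2$ | $\Theta(n)$ |
| $k=3$ | $\Theta(n\log n)$ |
| $3\le k\le\frac12\log n$ | $n\,((\log n)/k)^{\Theta(k)}$ |
| $\frac12\log n\le k\le(\log n/\log\log n)^2$ | $n^{2-\Theta((\log n)/k)}$ |

The constants are absolute. The lower bounds already hold for boxes, even if the description may use arbitrary linear inequalities in two variables.

Weak closedness is essential. For polytopes, Balas [3] showed that auxiliary variables make the cost of a convex hull essentially additive. We prove that octagons have no such property: two octagons given by $n$ constraints each can have a join that needs $n^{2-o(1)}$.

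Our starting point is that joining $k$ boxes is equivalent, up to a factor $O(k)$ and a constant factor in $n$, to representing the coordinatewise order in dimension $d=k-1$ by reachability in a graph. The latter problem has been studied mostly for fixed $d$. Upper bounds come from Bentley's divide and conquer [4]; see also [7]. Chazelle [10] proved lower bounds for the related problem of offline range searching. Berman et al. [5] proved lower bounds for graphs with short paths, including one of the form $n(\log n/O(d))^d$ for paths of length two. Given the equivalence, the first two rows of the table and the upper bound in the third follow from known arguments, which we recall.

The main technical contributions concern growing dimension. We prove a lower bound that is uniform in $d$ and allows paths of any length. In dimension $c\log n$, we prove that the optimal size is $n^{2-\Theta(1/c)}$. The best saving in the exponent that we know of from range searching is of order $1/(c\log c)$, due to Chan [8]. His result also bounds running time, which ours does not.

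We give definitions in §2, prove the results in §3, and conclude in §4.

## 2 Definitions

Logarithms are in base 2, and $[b]=\{1,\dots,b\}$. We often use $\binom Nf\le(3N/f)^f$.

We follow the notation of [15]. There are $n$ variables. A *signed variable* is a variable $x$ or its opposite $\bar x$. An *environment* $\rho$ gives real values to the signed variables, with $\rho(\bar u)=-\rho(u)$. An *octagonal constraint* has the form $\rho(u)-\rho(v)\le c$, and an *octagon* is the solution set of finitely many such constraints. The *join* of non-empty octagons is the smallest octagon containing them.

### 2.1 Weak Closedness and Boxes

A *difference bound matrix* (DBM) $B$, with entries in $\mathbb R\cup\{+\infty\}$, denotes the octagon defined by $\rho(u)-\rho(v)\le B_{uv}$ for all $u,v$. Its *strengthening* is
$$\mathcal S(B)_{uv}=\min\{B_{uv},\ (B_{u\bar u}+B_{\bar vv})/2\}.$$

**Definition 2.1 (Weakly closed DBM [2, 15]).** A DBM $B$ is *weakly closed* when its diagonal is null, its octagon is non-empty, and each $\mathcal S(B)_{uv}$ is the supremum of $\rho(u)-\rho(v)$ over this octagon.

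This is the definition of [15], combined with the characterization of strongly closed DBMs as best abstractions recalled there. A *relational entry* is a finite entry $B_{uv}$ with $v\notin\{u,\bar u\}$.

A *box* is a non-empty octagon of the form $\{\rho\mid\forall u,\ \rho(u)\le a(u)\}$, where $a(u)\in\mathbb R\cup\{+\infty\}$. The join of boxes $a^1,\dots,a^k$ is defined by
$$\rho(u)+\rho(w)\le\max_i\,\bigl(a^i(u)+a^i(w)\bigr)\qquad\text{for all signed }u,w.\tag{1}$$
Indeed, the right-hand side is the supremum over the boxes when $w\ne\bar u$, and the constraint is vacuous when $w=\bar u$.

### 2.2 Ghost Variables

**Definition 2.2 (Presentation).** A *presentation* of an octagon $O$ is a finite set of octagonal constraints, over the variables of $O$ and any number of real ghost variables, whose solution set projects onto $O$. Its *size* is its number of constraints. A *two-variable presentation* may instead use arbitrary non-strict linear inequalities with at most two variables each.

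We write $J(n,k)$ for the least integer such that every join of $k$ boxes over $n$ variables has a presentation of at most that size. It is non-decreasing in $k$, since boxes may be repeated.

**Example 2.3.** Take $n/2$ variables $x_i$ and $n/2$ variables $y_j$. In the first box, $x_i\in[0,1]$ and $y_j=0$. In the second, $x_i=0$ and $y_j\in[0,1]$. The join is defined by non-negativity and the $n^2/4$ constraints $x_i+y_j\le1$.

Without ghosts, all of these are needed: setting $x_i=y_j=1$ and the other variables to $0$ violates no other constraint of (1). With the ghost $g$ of the introduction, $2n$ constraints suffice.

### 2.3 Networks

**Definition 2.4 (Network).** A *network* for a finite relation $R\subseteq P\times Q$ is a directed graph with a *source* for each $p\in P$, a *sink* for each $q\in Q$, and any number of inner vertices. Sources have no incoming arcs, sinks have no outgoing arcs, and there is a path from $p$ to $q$ exactly when $(p,q)\in R$. We write $N(R)$ for the least number of arcs.

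These graphs are known as rectifier networks or OR-circuits [16]. Clearly $N(R)\le|R|$. Gluing networks along their sources and sinks gives $N(R\cup R')\le N(R)+N(R')$.

A relation is *$t$-free* when it contains no product $S\times T$ with $|S|=|T|=t$. The following lemma is due to Nechiporuk, Mehlhorn and Pippenger; see [16].

**Lemma 2.5.** *If $R$ is $t$-free with $t\ge2$, then $N(R)\ge|R|/t^2$.*

*Proof.* Call a vertex heavy if it is a sink or is reached by at least $t$ sources. A heavy vertex reaches fewer than $t$ sinks. Each path from a source to a sink contains an arc from a non-heavy vertex to a heavy one. Such an arc serves fewer than $t^2$ pairs. ∎

Let $P$ and $Q$ be families of points of $\mathbb R^d$, with repetitions allowed. Their *dominance relation* consists of the pairs with $p\le q$ in every coordinate. We write $D(n,d)$ for the maximum of $N(R)$ over dominance relations with $|P|+|Q|\le n$. It is non-decreasing in $n$ and $d$.

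**Lemma 2.6.** *If $d\ge2$ and $n\ge n'\ge1$, then $D(n,d)\ge\frac n{2n'}D(n',d)$.*

*Proof.* Take $\lfloor n/n'\rfloor$ copies of a worst instance, translated by distinct multiples of $(C,-C,0,\dots,0)$. For large $C$, points of different copies are incomparable. Hence no arc lies on source-to-sink paths of two different copies. The arcs on the paths of one copy form a network for that copy. ∎

## 3 Joins with Ghost Variables

We first reduce weakly closed DBMs to boxes, and boxes to dominance. We then estimate $J(n,k)$ on both sides of the threshold, and finally drop the closedness assumption.

### 3.1 Reduction to Boxes

The relational entries of weakly closed operands contribute only additively to a join.

**Theorem 3.1.** *Let $B^1,\dots,B^k$ be weakly closed DBMs over $n$ variables, with $m$ relational entries in total. Their join has a presentation of size at most $m+J(n,k)$.*

*Proof.* Let $a^i(u)=B^i_{u\bar u}/2$, which defines a box containing the octagon of $B^i$. By weak closedness, the join is defined by the constraints
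$$\rho(u)-\rho(v)\le\max_i\,\min\{B^i_{uv},\ a^i(u)+a^i(\bar v)\}\qquad(u\ne v).$$
Each of them implies the constraint (1) for $(u,\bar v)$. The two coincide unless $(u,v)$ is a relational entry of some operand. It therefore suffices to add at most $m$ constraints to a presentation of the join of the boxes. ∎

### 3.2 Boxes and Dominance

To prove lower bounds, we extract a network from an arbitrary presentation, using the inequalities that are tight at one point.

**Lemma 3.2 (Extraction).** *Let $O$ be an octagon containing the null environment, let $R\subseteq P\times Q$, and let $x_p$ ($p\in P$) and $y_q$ ($q\in Q$) be distinct variables. Assume that:*

1. *if $(p,q)\in R$, then $\rho(x_p)\le\rho(y_q)$ for all $\rho\in O$;*
2. *for each $p$, some $\rho_p\in O$ has $\rho_p(x_p)>0$, and $\rho_p(y_q)\le0$ whenever $(p,q)\notin R$.*

*If $O$ has a two-variable presentation of size $s$, then $N(R)\le2s+|P|+|Q|$.*

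*Proof.* Translate the ghosts so that the null environment, ghosts included, is a solution. Each non-trivial inequality can then be written
$$\alpha\rho(u)-\beta\rho(v)\le c,\qquad\alpha,\beta>0,\quad c\ge0,$$
for signed variables $u,v$. We take $v=\bar u$ if it has only one variable. For each inequality with $c=0$, draw the arcs $u\to v$ and $\bar v\to\bar u$. In any solution, if the tail of an arc is positive, so is its head.

Fix $p$. Let $W$ be the set of signed variables reachable from $x_p$, and $\overline W$ the set of their opposites. Let $\tau$ be a solution extending $\rho_p$. It is positive on $W$. Hence $W\cap\overline W=\emptyset$, and $y_q\notin W$ whenever $(p,q)\notin R$.

Let $\tau'$ equal $\tau$ on $W\cup\overline W$ and $0$ elsewhere. Consider an inequality with $c=0$. If $u\in W$, then $v\in W$. If $v\in\overline W$, then $u\in\overline W$. In both cases, $\tau'$ satisfies the inequality because $\tau$ does. In the remaining case, $\tau'(u)\le0\le\tau'(v)$.

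For small $\varepsilon>0$, the environment $\varepsilon\tau'$ also satisfies the inequalities with $c>0$, so it is a solution. If $(p,q)\in R$, the first assumption gives $\tau'(y_q)\ge\tau'(x_p)>0$, hence $y_q\in W$.

Thus $x_p$ reaches $y_q$ exactly when $(p,q)\in R$. It remains to attach a fresh source to each $x_p$ and a fresh sink to each $y_q$. ∎

**Theorem 3.3.** *For $k\ge2$,*
$$\tfrac14D(n,k-1)\ \le\ J(n,k)\ \le\ k\,D(4n,k-1).$$
*The lower bound also holds for two-variable presentations.*

*Proof. Upper bound.* A signed variable $u$ with $a^i(u)=+\infty$ for some $i$ occurs only in vacuous constraints of (1), so we discard it. Fix $i\in[k]$. For the remaining signed variables, define the points
$$p_u=\bigl(a^j(u)-a^i(u)\bigr)_{j\ne i},\qquad q_w=\bigl(a^i(w)-a^j(w)\bigr)_{j\ne i}.$$
Then $p_u\le q_w$ exactly when $i$ attains the maximum in (1).

Take a network for this dominance relation, with at most $D(4n,k-1)$ arcs. Label the source $p_u$ by the expression $\rho(u)-a^i(u)$, the sink $q_w$ by $a^i(w)-\rho(w)$, and each inner vertex by a fresh ghost. For each arc, require that the label of its tail be at most the label of its head. These constraints are octagonal.

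By transitivity, they imply $\rho(u)+\rho(w)\le a^i(u)+a^i(w)$ whenever $p_u\le q_w$. Conversely, suppose $\rho$ satisfies these inequalities. Give each ghost the largest value of a source that reaches it, or a common sufficiently small value if there is none. This satisfies every arc. The union of the $k$ systems, with disjoint ghosts, is therefore a presentation of (1).

*Lower bound.* Consider a dominance relation $R$ on at most $n$ points in dimension $k-1$. Replacing coordinates by their ranks, we may assume that they lie in $[n]$. Define $k$ boxes:

- box $0$ has $x_p=0$ and $y_q\in[0,n]$;
- box $j$, for $j\in[k-1]$, has $x_p\in[0,p_j]$ and $y_q\in[q_j,n]$.

Any remaining variables are fixed to $0$. The join $O$ contains the null environment. Its bound on $x_p-y_q$ is $\max\{0,\max_j(p_j-q_j)\}$, which is $0$ if $p\le q$ and at least $1$ otherwise. This gives the first assumption of Lemma 3.2.

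Let $\rho_p$ be $1$ on $x_p$ and on the $y_q$ with $p\le q$, and $0$ on the other variables. It satisfies $\rho_p(u)\le a^0(u)$ unless $u=x_p$. It satisfies $\rho_p(u)\le a^1(u)$ unless $u$ is some $\bar y_q$. So the only constraints of (1) left to check are those on $x_p-y_q$, and they hold by the previous paragraph. Thus $\rho_p\in O$, which gives the second assumption.

Since $O$ is bounded, every variable occurs in any two-variable presentation, whose size $s$ is therefore at least $n/2$. Lemma 3.2 gives $N(R)\le2s+n\le4s$. ∎

All the lower bounds on $J$ below come from this theorem or from the bound $s\ge n/2$. They therefore hold for two-variable presentations too.

### 3.3 Few Operands

The upper bound is Bentley's divide and conquer [4], expressed with networks.

**Lemma 3.4.** *If $n\le2^h$ and $d\ge1$, then $D(n,d)\le2n\binom{h+d-1}{d-1}$.*

*Proof.* The case $h=0$ is trivial. Otherwise, sort the points by their last coordinate, putting sources first in case of ties. If $d=1$, build a directed path with one inner vertex per point, in this order, and attach each point to its vertex.

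If $d\ge2$, cut the list into two parts of at most $2^{h-1}$ points each. Pairs within a part are handled by induction on $h$. Any other related pair has its source in the first part and its sink in the second. For such pairs the last coordinate can be ignored, so they are handled by induction on $d$. Pascal's rule gives the bound. ∎

The next lemma uses the planar argument of Berman et al. [5, §4.1], which does not depend on the length of paths.

**Lemma 3.5.** $D(2^{h+1},2)\ge h2^{h-1}$.

*Proof.* For each word $w\in\{0,1\}^h$, place a source and a sink at $(w,w^{\mathrm{rev}})$, where $w$ and its reversal are read as binary numbers. In a network, give each vertex reachable from a source a position: the coordinatewise maximum of the sources reaching it. Positions do not decrease along arcs, and sources and sinks keep their own positions.

For words $\alpha,\beta$ of total length $h-1$, there is a path from the source $\alpha0\beta$ to the sink $\alpha1\beta$. Along it, the first coordinate begins with $\alpha$ and the second with $\beta^{\mathrm{rev}}$. On one arc, the first coordinate passes from the prefix $\alpha0$ to the prefix $\alpha1$. This arc determines $\alpha$, hence the length of $\beta$, hence $\beta$. There are $h2^{h-1}$ pairs $(\alpha,\beta)$. ∎

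In higher dimension, we start from a 2-free incidence relation between points and rectangles, of the kind used by Chazelle [9]. Its powers contain large products, so Lemma 2.5 says little about them. We remove these products by sampling.

**Lemma 3.6.** *Let $b,r\ge2$ be integers and $n\ge2b^{br}$. Then $D(n,4r)\ge n\,b^{r/4-2}/1568$.*

*Proof.* A *pattern* is a word of $[b]^b$ with one letter replaced by a wildcard. There are $b^b$ words and $b^b$ patterns. Each pattern matches $b$ words, each word matches $b$ patterns, and two distinct words match at most one common pattern.

A word $w$ matches $\alpha{*}\beta$ exactly when $w$ begins with $\alpha$ and $w^{\mathrm{rev}}$ begins with $\beta^{\mathrm{rev}}$. These are two interval conditions in lexicographic order, so matching is a dominance relation in dimension 4.

Take $r$-tuples of words as sources and $r$-tuples of patterns as sinks, related when they match at all $r$ positions. This is a dominance relation in dimension $4r$, with $M=b^{br}$ sources, $M$ sinks and $Mb^r$ pairs.

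A *block* of sources is a product of $r$ factors, each a single word or the set of words matching one pattern, with at least $r/2$ factors of the first kind. Blocks of sinks are defined symmetrically. A block has at most $b^{r/2}$ elements, and there are at most $2(2b^b)^r\le2b^{(b+1)r}$ blocks.

Suppose that a non-empty product $S\times T$ lies in the relation. At each position, $S$ has a single word or $T$ has a single pattern. One of these alternatives occurs at least $r/2$ times, so $S$ or $T$ is contained in a block.

Keep each point independently with probability $\theta=b^{-3r/4}$, and let $t=4(b+5)\le14b$. If the sampled relation is not $t$-free, some block retains $t$ points. This has probability at most
$$2b^{(b+1)r}\,(b^{r/2}\theta)^t=2b^{-4r}\le\theta^2/4.$$
Let $n'$ be the number of retained points. Let $X$ be the number of retained pairs if the sampled relation is $t$-free, and $0$ otherwise. Then
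$$\mathbb E\,n'=2\theta M,\qquad\mathbb E\,X\ge\tfrac34\theta^2Mb^r=\tfrac34\theta Mb^{r/4}.$$
Some outcome therefore has $X>n'b^{r/4}/4$. It is $t$-free and has $2\le n'\le n$. Lemma 2.5 gives $D(n',4r)\ge n'b^{r/4-2}/784$, and Lemma 2.6 concludes. ∎

**Theorem 3.7.**

1. *We have $n/2\le J(n,2)\le16n$ and $J(n,3)=\Theta(n\log n)$.*
2. *For $n$ large enough, $3\le k\le\frac12\log n$ and $\lambda=(\log n)/k$,*
$$n\lambda^{k/1000}\le J(n,k)\le n\lambda^{6k}.$$

*Proof.* The first item follows from Theorem 3.3, Lemmas 3.4 and 3.5, and the fact that a bounded box needs $n/2$ constraints.

For the second, note that $\lambda\ge2$. With $h=\lceil\log4n\rceil\le\log n+k$, Theorem 3.3 and Lemma 3.4 give
$$J(n,k)\le8kn\binom{h+k}k\le8kn\,\bigl(3(\lambda+2)\bigr)^k\le n\lambda^{6k}.$$

If $k<500$, then $\lambda^{k/1000}\le\sqrt{\log n}$, and the lower bound follows from the first item.

If $k\ge500$, let $r=\lfloor(k-1)/4\rfloor$ and $b=\max\{2,\lfloor\sqrt\lambda\rfloor\}$. Then $b\ge\lambda^{1/4}$ and $b\log b\le\lambda$, so $2b^{br}\le2n^{1/4}\le n$. Theorem 3.3 and Lemma 3.6 give
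$$J(n,k)\ge nb^{r/4-2}/6272\ge nb^{r/4-15}\ge nb^{k/32}\ge n\lambda^{k/128}.\qquad∎$$

In particular, the join of two weakly closed DBMs has a presentation of size at most $m+16n$. Its ghosts form two chains, which are obtained by sorting.

### 3.4 Many Operands

The bound of Lemma 3.4 exceeds $n^2$ once $d$ is a large multiple of $\log n$. We instead cover the dominance relation greedily, by pieces on which most coordinates can be ignored.

Let $E$ be a subset of a dominance relation, and write $E(S,T)=E\cap(S\times T)$. A coordinate $j$ is *active* on $(S,T)$ when $p_j>q_j$ for some $p\in S$ and $q\in T$.

The following lemma halves the number of active coordinates. It combines dependent random choice [11] with the random supersets of Håstad and Wigderson [14]. Bottesch, Gavinsky and Klauck [6] use a related combination for the communication complexity of set disjointness. Here the coordinates are real, and the key point is that the density drops only by a constant factor, so that the lemma can be iterated.

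**Lemma 3.8 (Halving).** *Let $S,T$ be non-empty, with $|E(S,T)|\ge\delta|S||T|$ and $\delta>0$. Suppose that at most $f$ coordinates are active on $(S,T)$, where $f$ is even and $2\le f\le d$. For every integer $t\ge7$, there are $S'\subseteq S$ and $T'\subseteq T$, with at most $f/2$ active coordinates, such that*
$$|E(S',T')|\ge\tfrac\delta4|S'||T'|\qquad\text{and}\qquad|E(S',T')|\ge\tfrac14\,\delta^t\,16^{-f/t}\,|E(S,T)|.$$

*Proof.* Let $F$ be a set of $f$ coordinates containing the active ones, and let $\mu=16^{-f/t}$. Draw $p^1,\dots,p^t$ independently and uniformly from $S$. Let $z$ be their coordinatewise maximum, and set
$$T'=\{q\in T\mid(p^i,q)\in E\text{ for all }i\},\qquad X(p)=\{j\in F\mid p_j>z_j\}.$$
Call $p\in S$ *good* when $|X(p)|\le2f/(t+1)$. This bound is at most $f/4$.

Next, draw a uniform subset $U\subseteq F$ of size $f/2$. For good $p$,
$$\Pr_U[X(p)\subseteq U]=\prod_{0\le i<|X(p)|}\frac{f/2-i}{f-i}\ge4^{-|X(p)|}\ge\mu.$$
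Put each good $p$ with $X(p)\subseteq U$ into $S'$ with probability $\mu/\Pr_U[X(p)\subseteq U]$. Given $p^1,\dots,p^t$, each good point then belongs to $S'$ with probability exactly $\mu$.

For $j\in F\setminus U$, $p\in S'$ and $q\in T'$, we have $p_j\le z_j\le q_j$. Only coordinates of $U$ can therefore be active on $(S',T')$.

For $q\in T$, let $S_q=\{p\in S\mid(p,q)\in E\}$ and $\delta_q=|S_q|/|S|$. The mean of the $\delta_q$ is at least $\delta$. Chebyshev's sum inequality thus gives, for every integer $i\ge1$,
$$\sum_q\delta_q^{i+1}\ge\delta\sum_q\delta_q^i.\tag{2}$$
Let $Z=\mu|S|\sum_q\delta_q^{t+1}$. Applying (2) $t$ times yields $Z\ge\mu\delta^t|E(S,T)|$.

Fix $q$ with $\delta_q>0$, and condition on the event $q\in T'$, which has probability $\delta_q^t$. The points $p^1,\dots,p^t$ are then independent and uniform in $S_q$. Let $p^0$ be one more such point. By symmetry, $p^0$ strictly exceeds all the others in a given coordinate with probability at most $1/(t+1)$. So $|X(p^0)|$ has expectation at most $f/(t+1)$, and $p^0$ is good with probability at least $1/2$, by Markov's inequality. Summing over $q$ gives
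$$\mathbb E\,|E(S',T')|\ge\sum_q\delta_q^t\cdot|S_q|\cdot\frac\mu2=\frac Z2.$$
On the other hand, by (2),
$$\mathbb E\,\bigl[|S'||T'|\bigr]\le\mu|S|\sum_q\delta_q^t\le Z/\delta.$$
Some outcome therefore satisfies $|E(S',T')|-\frac\delta4|S'||T'|\ge Z/4$. Both claims follow. ∎

**Lemma 3.9.** *Let $\gamma=10^{-5}$ and $\ell=\log n$. For $n$ large enough and $\ell/4\le d\le(\ell/\log\ell)^2$,*
$$D(n,d)\le2n^{2-\gamma\ell/d}.$$

*Proof.* Let $I=\gamma\ell^2/d$, so that $\gamma(\log\ell)^2\le I\le4\gamma\ell$. Add constant coordinates to make the dimension a power of two $d'<2d$.

Let $E$ be any set of at least $n^22^{-I}$ pairs of the dominance relation. We claim that some $(S,T)$ with at most $\ell/100$ active coordinates has $|E(S,T)|\ge n^{7/4}$.

Start from $(P,Q)$. For $i=0,1,\dots$, as long as $f_i=d'/2^i$ exceeds $\ell/100$, apply Lemma 3.8 with
$$f=f_i,\qquad\delta=2^{-I}4^{-i},\qquad t=\bigl\lceil\sqrt{f_i/I}\,\bigr\rceil.$$
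We have $t\ge7$, since $f_i/I\ge1/(400\gamma)=250$. There are at most $2\log\ell$ rounds, so $\delta\ge2^{-I}\ell^{-4}\ge2^{-2I}$ throughout, for large $n$. Round $i$ thus decreases $\log|E(S,T)|$ by at most
$$2+2It+4f_i/t\le10\sqrt{f_iI}.$$
These losses form a geometric series, whose sum is at most
$$\frac{10\sqrt{2dI}}{1-2^{-1/2}}\le50\sqrt\gamma\,\ell\le0.16\,\ell.$$
Initially, $\log|E|\ge(2-4\gamma)\ell$. This proves the claim.

On such a pair $(S,T)$, dominance is a relation in dimension $\lfloor\ell/100\rfloor$. For large $n$, Lemma 3.4 gives it a network with at most $2n\cdot512^{\ell/100}\le n^{5/4}$ arcs.

Now apply the claim repeatedly to the set of pairs not yet covered, until fewer than $n^22^{-I}$ remain. This takes at most $n^{1/4}$ steps. Glue the resulting networks, and add one arc for each remaining pair. The total is at most $n^{3/2}+n^22^{-I}\le2n^{2-\gamma\ell/d}$. ∎

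The matching lower bound uses disjointness of sparse random sets, a standard source of hard instances [1].

**Lemma 3.10.** *If $n\ge2$ and $d\ge16\log n$, then $D(2n,d)\ge\bigl(n^{2-512(\log n)/d}-1\bigr)/d^2$.*

*Proof.* Let $t=\lfloor d/(8\log n)\rfloor$, so that $t\ge2$ and $t\ge d/(16\log n)$. Draw $n$ sources and $n$ sinks in $\{0,1\}^d$, with all coordinates independent. A source coordinate is $1$ with probability $1/t$, and a sink coordinate is $0$ with probability $1/t$. A given pair is related with probability
$$(1-t^{-2})^d\ge4^{-d/t^2}\ge n^{-512(\log n)/d}.$$

Fix $t$ sources and $t$ sinks. In each coordinate, one of the sources exceeds one of the sinks with probability $(1-(1-1/t)^t)^2>1/3$. The relation therefore fails to be $t$-free with probability at most
$$n^{2t}(2/3)^d\le2^{d/4}2^{-d/2}\le n^{-4}.$$
These outcomes contribute less than $1$ to the expected number of pairs. So some $t$-free outcome has at least $n^{2-512(\log n)/d}-1$ pairs. Apply Lemma 2.5, with $t\le d$. ∎

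**Theorem 3.11.** *There are constants $c_1,c_2>0$ such that, for $n$ large enough and $\frac12\log n\le k\le(\log n/\log\log n)^2$,*
$$n^{2-c_1(\log n)/k}\le J(n,k)\le n^{2-c_2(\log n)/k}.$$

*Proof.* Let $\ell=\log n$. In this range $n^{\ell/k}\ge2^{(\log\ell)^2}$, so constants and fixed powers of $k$ are $n^{o(\ell/k)}$, uniformly in $k$.

Theorem 3.3 and Lemma 3.9 give $J(n,k)\le kD(4n,k)\le32k\,n^{2-\gamma\ell/k}$, which proves the upper bound.

For $k\ge1000\ell$, the lower bound follows from Theorem 3.3 and Lemma 3.10, applied to $\lfloor n/2\rfloor$ and $k-1$. For smaller $k$, it is trivial once $c_1\ge2000$. ∎

The two regimes together locate the threshold.

**Corollary 3.12.** *Let $k=k(n)\ge2$. Then $J(n,k)=n^{1+o(1)}$ if and only if $k=o(\log n)$. Moreover, $J(n,k)\le n^{2-\Omega(1)}$ if and only if $k=O(\log n)$.*

*Proof.* In Theorem 3.7, we have $\lambda^k=n^{(\log\lambda)/\lambda}$. For $\lambda\ge2$, this exponent tends to $0$ exactly when $\lambda\to\infty$. In Theorem 3.11, the saving in the exponent stays away from $0$ exactly when $k/\log n$ is bounded. Monotonicity in $k$ extends both statements to all $k$. ∎

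### 3.5 Operands That Are Not Closed

Theorem 3.1 takes weakly closed DBMs and returns a presentation. One would like a join that takes small presentations and returns a small presentation. The following theorem rules this out, even for operands without ghosts.

The underlying problem is to represent the intersection of two reachability relations. It was studied by Georgiadis, Nikolopoulos and Palios [13], who obtained near-linear bounds for classes such as paths and trees. Our proof shows that general sparse graphs require almost quadratic size.

**Theorem 3.13.** *For $n$ large enough, there are two octagons over $n$ variables, each defined by at most $n$ constraints of the form $x\le y$, such that every two-variable presentation of their join has size at least*
$$n^2\big/2^{O(\sqrt{\log n}\,\log\log n)}.$$

*Proof.* Let $r$ be the largest integer with $(r2^r+2)2^{r^2}\le n$. We may assume $r\ge4$. Set $b=2^r$, $M=b^r$ and $s=3r$. Then $r\le\sqrt{\log n}$ and $M=n/2^{O(r)}$.

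*The relations.* A uniformly random relation $G\subseteq[b]^2$ fails to be $s$-free with probability at most $b^{2s}2^{-s^2}<1/2$. It has at least $b^2/2$ pairs with probability at least $1/2$. Fix an $s$-free $G$ with at least $b^2/2$ pairs.

Give $M$ sources and $M$ sinks independent uniform labels in $[b]^{2r}$. Let $R_1$ relate a source and a sink when their letters form a pair of $G$ at each of the first $r$ positions. Define $R_2$ likewise with the last $r$ positions. For $R=R_1\cap R_2$, we have $\mathbb E|R|\ge4^{-r}M^2$.

Suppose $S\times T\subseteq R$. At each position, $S$ or $T$ uses fewer than $s$ letters, so one side does so at $r$ positions. There are at most
$$2\cdot4^rb^{sr}=2^{3r^3+2r+1}$$
ways to choose a side, $r$ positions, and $s$ letters for each position. A label conforms to a given choice with probability $s^r/M$. For $t=6s^r$, the probability that $t$ labels of the chosen side conform is at most $\binom Mt(s^r/M)^t\le2^{-t}$.

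Since $t\ge3r^3+4r+2$, the relation $R$ fails to be $t$-free with probability at most $4^{-r}/2$. We can therefore fix labels for which $R$ is $t$-free and $|R|\ge4^{-r}M^2/2$. Lemma 2.5 gives
$$N(R)\ge M^2/2^{O(r\log r)}.\tag{3}$$

*The octagons.* Take layers $0,\dots,r$, each a copy of $[b]^r$. Draw an arc from a word of layer $j-1$ to a word of layer $j$ when they agree outside position $j$ and their $j$-th letters form a pair of $G$. Attach each source to the first half of its label in layer $0$, and each sink to the first half of its label in layer $r$. This is a network for $R_1$. Using second halves gives a network for $R_2$ on the same vertices.

Both networks have $(r+3)M\le n$ vertices and at most $(rb+2)M\le n$ arcs. Add isolated vertices to reach $n$, and regard the vertices as variables, writing $x_p$ for sources and $y_q$ for sinks. Let $O_i$ be defined by $\rho(u)\le\rho(v)$ for all arcs $u\to v$ of the $i$-th network. Let $O$ be the join of $O_1$ and $O_2$.

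*Extraction.* The null environment belongs to $O$. If $(p,q)\in R$, then $x_p\le y_q$ holds on both operands, hence on $O$.

Fix $p$. Let $W_i$ be the set of vertices reachable from $x_p$ in the $i$-th network, and let $\rho_p$ be the indicator of $W_1\cap W_2$. On any two variables, $\rho_p$ agrees with a constant environment or with the indicator of some $W_i$. All of these belong to $O_1\cup O_2$. So $\rho_p$ satisfies every octagonal constraint valid on both operands, that is, $\rho_p\in O$. Moreover, $\rho_p(x_p)=1$, and $\rho_p(y_q)=0$ when $(p,q)\notin R$.

By Lemma 3.2, every two-variable presentation of $O$ has size at least $N(R)/2-M$. The result follows from (3). ∎

## 4 Conclusion

The quadratic fill-in caused by joining two weakly closed DBMs is avoidable: ghost variables reduce it to a linear number of constraints. In the worst case, the overhead stays almost linear exactly for $o(\log n)$ operands, and polynomially below quadratic exactly for $O(\log n)$ operands. For sparse operands that are not closed, one join can already be almost quadratic.

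We have not determined the constants in the exponents, in particular the exact power of $\log n$ for a fixed $k\ge4$. Our lower bounds also leave open presentations with three or more variables per inequality, and presentations with integer ghosts.

Finally, these are results on size, and we have not implemented them. Theorem 3.13 shows that no exact join can keep all small presentations small. The construction for two weakly closed operands needs only sorting, however, and it would be useful to measure how much fill-in it saves on the octagons that arise in actual programs.
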